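# When Varying Coefficients Remove the Computational Barrier in Single-index Models for Functional Responses

Claude

*Autonomous unpublished manuscript*

## Summary

With a scalar response and $p$ covariates, a single index can be estimated from $O(p)$ subjects, yet for some smooth links efficient statistical query algorithms need an arbitrarily high power of $p$. We show that this barrier can disappear when the response is a curve and the index coefficient varies along it. We assume a nonconstant Lipschitz coefficient curve, a nonconstant link with bounded Lipschitz derivative, sub-Gaussian errors independent of the covariates, and an unknown covariate law whose three-dimensional projections have densities between two Gaussian envelopes. On a sufficiently fine grid of $M$ points, a polynomial-time estimator attains the rate $\{(p+\log M)/n\}^{1/2}$ once $n\gtrsim p+\log M$, provided that the link has an arc that never recurs, or the coefficient has no constant part, or the covariates are centered Gaussian. The rate is minimax when $\log M\lesssim p$. The constants depend on the link and are not explicit. For analytic links, the only remaining case is a periodic link together with a constant part. There we prove statistical query lower bounds of every polynomial order for suitable covariate laws. We also prove such bounds, in models that our estimator covers, for algorithms that pool statistics computed one grid point at a time.

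**Keywords:** Computational-statistical gap; Functional response; Single index; Statistical query; Varying coefficient

## 1. Introduction

The single-index model
$$Y=g(X^T\beta)+\varepsilon \tag{1}$$
reduces a regression on $p$ covariates to one unknown direction $\beta$ and one unknown link $g$. Exhaustive search finds $\beta$ from $O(p)$ subjects, but finding it quickly is harder. Inverse regression (Li, 1991; Cook and Weisberg, 1991) restricts the covariate law and misses some links. Semiparametric methods (Xia et al., 2002; Ma and Zhu, 2012) relax these restrictions, but rely on multivariate smoothing or nonlinear estimating equations and are analyzed with $p$ fixed.

In imaging studies each subject provides a whole curve. Models for such data include the linear varying coefficient model (Zhu et al., 2012) and a single-index model with a fixed direction and a varying link (Jiang and Wang, 2011). Luo, Zhu and Zhu (2016) instead fixed the link and let the direction move, obtaining the single-index varying coefficient (SIVC) model
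$$Y(s)=g(X^T\beta(s))+\eta(s)+\varepsilon(s). \tag{2}$$
Their central question was how much is gained by combining grid points. With $p$ fixed, they showed that a weighted sum of pointwise scores improves the variance by a constant factor. They named computational cost as the first unresolved problem.

Much has since been learned about the cost of fitting (1). Monotone links were already known to be tractable (Kalai and Sastry, 2009). For standard Gaussian covariates, Damian et al. (2024) showed that efficient statistical query and low-degree algorithms need about $p^{k^\star/2}$ subjects, where the *generative exponent* $k^\star$ of a smooth link can be any positive integer. Damian et al. (2025) and Diakonikolas et al. (2025) extended this theory to Gaussian multi-index models. The former also show that a generic linear change of the index variables makes the exponent at most two. Zweig et al. (2023) and Latourelle-Vigeant and Misiakiewicz (2026) treat nearly Gaussian or spherically symmetric covariates. These results do not determine the exponent of (2) for a prescribed coefficient curve, and they do not cover an unknown covariate law far from spherical symmetry.

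We show that combining grid points can reduce the number of subjects needed for efficient computation from an arbitrary power of $p$ to order $p$. There are three contributions.

**(i)** We construct a polynomial-time estimator that attains the minimax rate from $O(p)$ subjects on a sufficiently fine grid with $\log M\lesssim p$. It requires the regularity conditions (C1)–(C4) and any one of the conditions (A), (B), (G) below. It needs no monotonicity, linearity condition or starting value, and no knowledge of the covariate or error laws.

**(ii)** In the statistical query model, we show that pooling pointwise statistics cannot achieve this, whatever weights are used.

**(iii)** For analytic links and nonconstant coefficient curves, we identify the only obstruction in that model: a periodic link together with a covariate direction whose coefficient is a nonzero constant.

Section 2 gives the assumptions and the estimator, and Section 3 states the results. Section 4 applies them to examples, including the simulation model of Luo et al. (2016). Section 5 discusses limitations. Proofs are in the Appendices.

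## 2. Methods

### 2.1 Model and Assumptions

We observe $n$ independent and identically distributed subjects on a grid $0=s_1<\dots<s_M=1$ with largest gap $\Delta$:
$$Y_i(s_m)=g(X_i^T\beta(s_m))+\xi_i(s_m),\qquad X_i\in\mathbb R^p,\quad p\ge3. \tag{3}$$
Here $\xi=\eta+\varepsilon$ combines individual curve variation and measurement error. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Fix $\kappa,L\ge1$, with $L$ known.

**(C1)** For every $p\times3$ matrix $Q$ with orthonormal columns, $Q^TX$ has a density between $\kappa^{-1}e^{-\kappa|z|^2}$ and $\kappa e^{-|z|^2/\kappa}$.

**(C2)** The process $\xi$ is independent of $X$, with $E\xi(s_m)=0$ and $E\exp\{\xi(s_m)^2/L^2\}\le2$ for all $m$.

**(C3)** The link is not constant on $[-L,L]$. It belongs to the class $\mathcal G$ of functions $f$ with $|f(0)|\le L$, $|f'|\le L$ and $f'$ $L$-Lipschitz.

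**(C4)** The curve $\beta$ is $L$-Lipschitz, $|\beta(s)|=1$ for all $s$, and $\sup_s|\beta(s)-\beta(0)|\ge1/L$.

Condition (C1) holds, with $\kappa$ independent of $p$, for any vector of bounded sub-Gaussian norm plus an independent $N(0,\sigma^2I_p)$ perturbation with fixed $\sigma>0$. It is preserved under mixtures. Condition (C2) allows arbitrary dependence across grid points. The last part of (C4) says that the coefficient does vary.

The fast estimator needs one of three further conditions.

**(A) A nonrecurring arc.** There is an interval $[a_0,a_1]$ such that $g(\cdot+h)=g$ on $[a_0,a_1]$ only for $h=0$.

**(B) No constant part.** There are finitely many $u_l\in[0,1]$ and $c_l\in\mathbb R$ with $\sum c_l\beta(u_l)=0$, $\sum c_l=1$ and $\sum|c_l|\le L$.

**(G) Gaussian covariates.** The vector $X$ is centered Gaussian, with unknown covariance.

Condition (A) holds for strictly monotone links and for nonzero compactly supported links. A real analytic link satisfies (A) exactly when it is not periodic.

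We say that $\beta$ has a *constant part* if $u^T\beta(s)\equiv a\ne0$ for some unit vector $u$. This happens exactly when the affine hull of the curve misses the origin. Hence (B) holds for some $L$ exactly when there is no constant part.

Since $(g,\beta)$ and $(g(-\,\cdot),-\beta)$ give the same model, we use the loss
$$\mathcal L(\hat\beta)=\min_{\varsigma=\pm1}\max_m|\hat\beta(s_m)-\varsigma\beta(s_m)|.$$

### 2.2 Estimation Procedure

Two observations lead to the estimator. First, the mean curve $\mu(s)=g(X^T\beta(s))$ has slope
$$\dot\mu(s)=g'(X^T\beta(s))\,X^T\dot\beta(s).$$
Subjects whose mean curves are flat at $s$, at a noncritical level of $g$, therefore all lie on the hyperplane $X^T\dot\beta(s)=0$. This holds however many preimages that level has, and it reveals the direction in which $\beta$ moves. Second, once the increments $X^T\{\beta(s)-\beta(0)\}$ are available, each curve displays an arc of the graph of $g$. If the arc occurs only once, it determines $X^T\beta(0)$.

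Both observations concern noise-free curves. We reach these through a fixed dictionary of transformations that deconvolves the unknown error law.

Choose an integer $J$. Let $t_j$ be the grid point nearest to $j/J$, and put $\mathbf Y=(Y(t_0),\dots,Y(t_J))$. Let $\|f\|_*=\sup_y|f(y)|/(1+|y|^2)$. The dictionary $\mathcal T_d$ is a finite set of trigonometric polynomials on $\mathbb R^d$, given by Lemma 1, that depends only on $d$ and $J$. Split the subjects into four equal parts, one for each step, and let $\hat E$ denote an average over the current part. For $0<\alpha<1$, put
$$q=p+\log(M/\alpha).$$

**Step I. Finding the varying part.** For each $T\in\mathcal T_{J+1}$, take orthonormal eigenvectors for the two smallest eigenvalues of $\hat E\{T(\mathbf Y)XX^T\}$. Let $\hat V_1$ be the span of all these vectors, and let the columns of $\hat U$ be an orthonormal basis of it.

**Step II. Finding the constant part.** Put $\mathbf Y^+=(\mathbf Y,\hat U^TX)\in\mathbb R^d$. For all $T,T'\in\mathcal T_d$ for which the inverse exists, compute
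$$\big[\hat E\{T(\mathbf Y^+)XX^T\}\big]^{-1}\hat E\{T'(\mathbf Y^+)X\}. \tag{4}$$
Let $\hat V_2$ be the span of $\hat V_1$ and these vectors. Its dimension is bounded in terms of $J$ alone.

**Step III. Computing pilot estimates.** For each $j$, let $(\tilde b_j,\tilde g_j)$ minimize $\hat E\{Y(t_j)-f(b^TX)\}^2$. Here $b$ ranges over a $1/J$-net of the unit sphere of $\hat V_2$ with at most $(3J)^{\dim\hat V_2}$ points. The function $f$ ranges over a fixed finite $1/J$-net of $(\mathcal G,\|\cdot\|_*)$ consisting of quadratic splines in $\mathcal G$.

**Step IV. Refining at every grid point.** Let $K=\lceil\frac12\log_2(n/q)\rceil$, and form disjoint batches of sizes $N_k=\lfloor2^{k-K}n/8\rfloor$, $k=1,\dots,K$. At $s_m$, take the nearest $t_j$ and start from $b=\tilde b_j$. For each batch in turn:

1. Compute $z_i=b^TX_i$ and $R_i=\tilde g_j'(z_i)(I-bb^T)X_i$.
2. Sort the subjects with $|z_i|\le L$ by $z_i$, and form disjoint consecutive pairs $(i,i')$.
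3. Regress $Y_i(s_m)-Y_{i'}(s_m)$ on $R_i-R_{i'}$ by least squares, with coefficient $\hat\theta\perp b$.
4. Replace $b$ by $b^+=(b+\hat\theta)/|b+\hat\theta|$.

The last iterate is $\hat\beta(s_m)$. Choose signs successively so that $\hat\beta(s_m)^T\hat\beta(s_{m-1})\ge0$.

Several ingredients have precedents. Lanteri et al. (2022) use directions of small conditional variance for nearly monotone links. Conditioning on directions already found is used by Chen and Meka (2020), Damian et al. (2025) and Diakonikolas et al. (2025). Division by the error characteristic function is standard in deconvolution (Stefanski and Carroll, 1990), and differencing sorted observations follows Yatchew (1997).

## 3. Theoretical Results

### 3.1 The Optimal Rate in Polynomial Time

We count arithmetic operations and trigonometric evaluations at unit cost, and an eigendecomposition at cost $O(p^3)$.

**Theorem 1.** *Assume (C1)–(C4). There are $J_0$ and $C$ depending only on $(g,\kappa,L)$, and constants $C_J$ depending only on $(J,g,\kappa,L)$, for which the following hold.*

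*(i) Suppose that (A), (B) or (G) holds. If $J\ge J_0$, $\Delta\le1/J$ and $n\ge C_Jq$, then with probability at least $1-\alpha$,*
$$\mathcal L(\hat\beta)\le C\sqrt{\frac{p+\log(M/\alpha)}{n}}. \tag{5}$$
*The estimator takes at most $C_JMn(p^2+\log n)$ operations.*

*(ii) If $\hat V_2$ is replaced by $\mathbb R^p$ in Step III, at a cost exponential in $p$, then the error bound in (i) holds without (A), (B) or (G).*

*(iii) Let $X\sim N(0,I_p)$, let $\eta$ be Brownian motion started from $N(0,1)$, and let the $\varepsilon(s_m)$ be independent $N(0,1)$ variables, independent of $\eta$. For $n\ge p$, $p$ large, and any grid, every estimator has loss at least $c\sqrt{p/n}$ with probability at least $1/2$ at some rotation of $\beta$. Here $c>0$ depends only on $L$.*

The model in (iii) satisfies (C1) and (C2) when $\kappa\ge16$ and $L\ge3$. Rotations preserve (C4) and (B). Thus (5) is the minimax rate over these classes when $\log M\lesssim p$.

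The guarantee is uniform over covariate laws, error laws and coefficient curves. The curve need not lie in a low-dimensional subspace, and the required grid resolution does not depend on $n$ or $p$. The estimator depends on $g$ only through the requirement that $J$ be large. For centered Gaussian covariates, every link in (C3) is covered, whatever its generative exponent.

### 3.2 Limits of Grid-wise Pooling and the Exceptional Case

We use the statistical query model (Kearns, 1998; Feldman et al., 2017). A *query algorithm at sample size $n$* adaptively submits measurable functions $\phi(X,Y(s_1),\dots,Y(s_M))\in[-1,1]$. For each it receives an arbitrary number within $n^{-1/2}$ of $E\phi$. It finally returns unit vectors $\hat\beta(s_m)$.

We call the algorithm *grid-wise* if each query involves only one $Y(s_m)$. Answers from different grid points may be combined in any way. This idealizes estimating equations such as that of Luo et al. (2016),
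$$\sum_m w(s_m,s)\sum_i\hat S\{\beta(s);X_i,Y_i(s_m)\}=0.$$

Fix a grid, a bounded link, a curve $\gamma$ on the unit sphere of $\mathbb R^r$, and a nondegenerate centered Gaussian error vector independent of $X$. All are known to the algorithm. Let $\beta=Q\gamma$, where $Q$ is an unknown $p\times r$ matrix with orthonormal columns.

A class of algorithms *needs exponent $k/2$* over a family of covariate laws if there is $c>0$ such that, for every $0<\vartheta<k/2$, the following holds for some $\rho>0$ and all large $p$. Every algorithm in the class that makes at most $\exp(p^\rho)$ queries at $n=p^\vartheta$ has loss at least $c$ with probability at least $1/2$, for some $Q$, some law in the family and some valid answers.

A link has generative exponent at least $k$ if $E\{f(G)\mid g(G)\}=Ef(G)$ for $G\sim N(0,1)$ and all polynomials $f$ of degree less than $k$.

**Theorem 2.** *Let $k\ge1$.*

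*(i) If $g$ is periodic and $r=3$, there is $\kappa$ such that grid-wise algorithms need exponent $k/2$ over the laws satisfying (C1).*

*(ii) If $g$ has generative exponent at least $k$, grid-wise algorithms need exponent $k/2$ for $X\sim N(0,I_p)$.*

*(iii) If $g$ is periodic and $\gamma$ has a constant part, there is $\kappa$ such that all query algorithms need exponent $k/2$ over the laws satisfying (C1).*

*In (i) and (iii), $\kappa$ does not depend on the grid or the error law.*

Part (ii) is essentially the scalar bound of Damian et al. (2024), applied at all grid points at once. The obstruction in (iii) persists however fine the grid is. Combining the theorems with the characterizations of (A) and (B) gives a dichotomy.

**Corollary 1.** *In the setting above, allow unbounded links. Let $g$ be real analytic, let (C2)–(C4) hold, and let $p\to\infty$.*

*(i) If $g$ is not periodic or $\gamma$ has no constant part, then for every $\kappa$ and every sufficiently fine fixed grid, the rate $\sqrt{p/n}$ is attained in polynomial time, uniformly over (C1), once $n/p$ exceeds a constant.*

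*(ii) Otherwise, for every $k$ there is $\kappa$ such that, on every grid, query algorithms need exponent $k/2$. On sufficiently fine grids, exhaustive search still attains the rate in (i) from $O(p)$ subjects.*

Steps I–III use the data only through $O(p^2)$ averages, and their analysis tolerates arbitrary errors of size $o(1/p)$ in each. The contrast between the two cases therefore does not come from giving our estimator a different kind of access to the data.

## 4. Examples

### 4.1 The Simulation Model of Luo, Zhu and Zhu

Their nonlinear example has the periodic link $g(z)=\sin 2z+2\cos(2+z)$ and the curve $\gamma=P/|P|$, where
$$P(s)=\big(1+s^2,\ (1-s)^2,\ 4s(1-s),\ -4s(1-s)\big)^T.$$
The curve lies in a three-dimensional subspace. A constant part would make $|P(s)|$ a polynomial of degree at most two. However,
$$|P(s)|^2/2=1-2s+20s^2-34s^3+17s^4.$$
The first three coefficients force the square root to be $1-s+9.5s^2$, which gives the wrong leading coefficient. So (B) holds.

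Embed this model in $\mathbb R^p$ with unknown orientation. For every $\kappa$, Theorem 1 estimates it from $O(p)$ subjects on a fine enough grid. By Theorem 2(i), no fixed power of $p$ suffices for grid-wise algorithms for all $\kappa$.

Now replace $\gamma$ by $(a,\sqrt{1-a^2}\,\gamma)$ with $0<a<1$. This one constant coefficient brings the model under Theorem 2(iii). Adding any nonzero linear term to the link restores (A), and with it the linear sample size.

### 4.2 Gaussian Covariates

Damian et al. (2024) show that $z^2e^{-z^2}$ has generative exponent four. For every $k$ they also construct a link in $C_b^\infty(\mathbb R)$ with exponent $k$. Grid-wise algorithms need about $p^2$ and $p^{k/2}$ subjects for these links. Under (C4) and on a fine enough grid, Theorem 1 needs $O(p)$ for each.

## 5. Conclusion

A constant coefficient is usually regarded as easier to estimate than a varying one. For computation in the SIVC model the order is reversed. Under (C1)–(C4) and on a fine grid, the varying part can always be confined approximately to a subspace of bounded dimension from $O(p)$ subjects (Lemma 3), while the constant part can be hard to find. The gain comes from the joint law of responses at different grid points, which weighted pointwise scores do not use.

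Several limitations remain. The dictionary is obtained by compactness, and $C_J$ may be enormous, so we do not offer the estimator as a practical routine. The constants depend on the link, which is consistent with the hardness results of Song et al. (2021) for periodic links whose frequency grows with $p$. Condition (C1) excludes discrete covariates. Theorem 2 concerns query algorithms rather than all polynomial-time algorithms. Finally, for non-Gaussian covariates and a curve with a constant part, we leave open the nonperiodic links in which every arc recurs. No such link is analytic.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ depend only on $(g,\kappa,L)$. Constants $C_\epsilon$ and $C_J$ may also depend on their subscripts. "Large $J$" means above a threshold depending only on $(g,\kappa,L)$ and the accuracy under discussion. Each step is analyzed conditionally on the earlier ones.

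Put $\beta_j=\beta(t_j)$, $Z_j=X^T\beta_j$, $\mu_j=g(Z_j)$ and $\delta_j=\beta_j-\beta_{j-1}$. Then $|\delta_j|\le2L/J$.

By (C1), all unit projections of $X$ have sub-Gaussian norm and density bounded by $C$. The Cauchy–Schwarz inequality gives, for any random variable $F$,
$$\|E(FXX^T)\|+|E(FX)|\le C\|F\|_2. \tag{A.1}$$

We also use Bernstein's inequality with a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4). Consider at most $N$ independent symmetric $p\times p$ matrices $\Xi_i$ such that every $u^T\Xi_iu$ with $|u|=1$ has sub-exponential norm at most $B$. Then
$$P\Big\{\Big\|\sum_i(\Xi_i-E\Xi_i)\Big\|>CB\sqrt{Nx}\Big\}\le e^{-2x},\qquad p\le x\le N. \tag{A.2}$$
The same bound holds for vectors and scalars.

### A.1 Removing the Errors

Call $\psi:\mathbb R^d\to\mathbb R$ *admissible* if its supremum norm and Lipschitz constant are at most $J^2$.

**Lemma 1.** *There is a finite set $\mathcal T_d$ of real trigonometric polynomials, depending only on $d$ and $J$, with the following property. For every admissible $\psi$ and every random vector $\xi\in\mathbb R^d$ with $\max_lE\exp(\xi_l^2/J^2)\le2$, some $T\in\mathcal T_d$ satisfies*
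$$\|ET(\cdot+\xi)-\psi\|_*<1/(Jd).$$

*Proof.* Fix $\psi$ and the law of $\xi$, with characteristic function $\varphi$. On any cube, $\psi$ agrees with a continuous periodic function bounded by $J^2$. Hence $\psi$ is a $\|\cdot\|_*$-limit of finite sums $\sum c_\nu e^{i\nu^Ty}$.

The function $\varphi$ is real analytic and $\varphi(0)=1$, so it is nonzero on a dense set. Since $\|e^{i\nu^T\cdot}-e^{i\nu'^T\cdot}\|_*\le|\nu-\nu'|$, we may take all frequencies in that set. For a sufficiently accurate sum, $T(y)=\operatorname{Re}\sum c_\nu e^{i\nu^Ty}/\varphi(\nu)$ satisfies the inequality.

For fixed $T$, the inequality is an open condition on $\psi$, in $\|\cdot\|_*$, and on the law, in the weak topology. The admissible functions are compact by Arzelà–Ascoli. The permitted laws are tight and closed. A finite subcover gives $\mathcal T_d$. ∎

Let $\mathbf m=(\mu_0,\dots,\mu_J)$ in Step I and $\mathbf m=(\mu_0,\dots,\mu_J,\hat U^TX)$ in Step II. In both cases $\|1+|\mathbf m|^2\|_2\le Cd$. For $J\ge L$, apply Lemma 1 and (A.1), and then (A.2) with $x=q+\log|\mathcal T_d|$. If $n\ge C_Jq$, the following holds in each step with probability at least $1-e^{-q}$. For every admissible $\psi$, some $T\in\mathcal T_d$, evaluated at $\mathbf Y$ or $\mathbf Y^+$, satisfies
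$$\|\hat E(TXX^T)-E\{\psi(\mathbf m)XX^T\}\|+|\hat E(TX)-E\{\psi(\mathbf m)X\}|\le C/J. \tag{A.3}$$
We work on these two events.

### A.2 The Varying Part

**Lemma 2.** *For every $\epsilon>0$ there is a nonnegative, compactly supported Lipschitz function $\psi_0$ on $\mathbb R^2$, depending only on $(g,\kappa,\epsilon)$, such that $w(z,v)=\psi_0(g(z),g'(z)v)$ satisfies*
$$\iint w\,v^2e^{-(z^2+v^2)/\kappa}\,dz\,dv<\epsilon^2\lambda,\qquad\lambda=\iint w\,e^{-\kappa(z^2+v^2)}\,dz\,dv.$$

*Proof.* Let $\Pi_1$ and $\Pi_2$ be the images under $(z,v)\mapsto(g(z),g'(z)v)$ of the measures with densities $f_1=v^2e^{-(z^2+v^2)/\kappa}$ and $f_2=e^{-\kappa(z^2+v^2)}$. If no such $\psi_0$ exists, then $\Pi_1\ge\epsilon^2\Pi_2$ as measures.

The critical values of $g$ form a null set. Over the other values $y$, a change of variables shows that $\Pi_l$ has density
$$\pi_l(y,t)=\sum_{z:\,g(z)=y}g'(z)^{-2}f_l\big(z,t/g'(z)\big).$$
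Changing variables on each component of $\{g'\ne0\}$ also gives
$$\int\sum_{z:\,g(z)=y}\frac{e^{-z^2/(2\kappa)}}{|g'(z)|}\,dy=\int_{g'\ne0}e^{-z^2/(2\kappa)}\,dz<\infty.$$
For almost every $y$ the sum on the left is finite, and so is the sum of the squares of its terms.

Since $v^2e^{-v^2/\kappa}$ is bounded, dominated convergence now gives $\pi_1(y,t)\to0$ as $t\to0$. If $y$ is in the range of $g$, a single term shows that $\liminf_{t\to0}\pi_2(y,t)>0$. The range has positive measure. By Fubini's theorem, this contradicts $\pi_1\ge\epsilon^2\pi_2$ almost everywhere. ∎

**Lemma 3.** *For every $\epsilon>0$ and all large $J$, $\sum_{j=1}^J\operatorname{dist}(\delta_j,\hat V_1)\le C\epsilon$.*

*Proof.* Terms with $|\delta_j|\le\epsilon/J$ contribute at most $\epsilon$. Fix another $j$, and put $\ell=|\delta_j|$. Let $v$ be the normalized component of $\delta_j$ orthogonal to $\beta_{j-1}$. Since $\delta_j^T\beta_{j-1}=-\ell^2/2$, we have $|\delta_j-\ell v|\le\ell^2$ for $\ell\le1$.

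Put $Z=Z_{j-1}$, $V=X^Tv$ and $H=E\{w(Z,V)XX^T\}\succeq0$. Lemma 2 and (C1) give
$$v^THv\le C\epsilon^2\lambda,\qquad u^THu\ge c\lambda\quad\text{for all unit }u\perp\beta_{j-1},v.$$
By the Courant–Fischer theorem, the third smallest eigenvalue of $H$ is at least $c\lambda$.

Taylor's theorem gives $\|(\mu_j-\mu_{j-1})/\ell-g'(Z)V\|_2\le C\ell$. The function $y\mapsto\psi_0(y_{j-1},(y_j-y_{j-1})/\ell)$ has supremum norm and Lipschitz constant at most $C_\epsilon J$, so it is admissible for large $J$. By (A.1) and (A.3), some matrix $\hat H$ of Step I satisfies
$$\|\hat H-H\|\le C_\epsilon/J\le\epsilon^2\lambda.$$
The matrix $\tilde H=\hat H+\epsilon^2\lambda I$ has the same eigenvectors as $\hat H$, and $\tilde H\succeq H$. Therefore
$$c\lambda\operatorname{dist}(v,\hat V_1)^2\le v^T\tilde Hv\le C\epsilon^2\lambda.$$
Thus $\operatorname{dist}(\delta_j,\hat V_1)\le C\epsilon\ell+\ell^2$. Sum over $j$, using $\ell\le2L/J$. ∎

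Put $W_j=Z_j-Z_0$ and $\hat W_j=(\beta_j-\beta_0)^T\hat U\hat U^TX$. Each $\hat W_j$ is a $2$-Lipschitz function of $\hat U^TX$. Telescoping gives
$$\big\|\max_j|W_j-\hat W_j|\big\|_2\le C\sum_j\operatorname{dist}(\delta_j,\hat V_1), \tag{A.4}$$
which tends to zero as $J\to\infty$ by Lemma 3.

### A.3 The Constant Part

**Lemma 4.** *Under (A), (B) or (G), for every small $\epsilon>0$ and all large $J$, $\max_j\operatorname{dist}(\beta_j,\hat V_2)\le C\epsilon$.*

*Proof.* By Lemma 3 it suffices to treat one $j$. By (C4), for large $J$ there is $j_*$ with $1/(2L)\le|\beta_{j_*}-\beta_0|\le1$.

*Case (B).* We have $\beta_0=\sum_lc_l\{\beta_0-\beta(u_l)\}$, and each difference is within $C\epsilon+L/J$ of $\hat V_1$.

*Case (A).* Choose $R\ge1$, depending only on $\kappa$ and $\epsilon$, with $P(|Z_0|>R)\le\epsilon^4$. By (A) and compactness,
$$\zeta=\frac1{2L+1}\ \min_{\epsilon\le|h|\le R+|a_0|+1}\ \max_{v\in[a_0,a_1]}|g(v+h)-g(v)|>0.$$
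Let $\mathcal F=\{|Z_0|\le R,\ \max_j|Z_j-Z_{j-1}|\le\zeta\}$. Markov's inequality gives $P(\mathcal F^c)\le\epsilon^4+C/(J\zeta^2)\le2\epsilon^4$ for large $J$.

For $w,y\in\mathbb R^{J+1}$ and $z\in[a_0-1,a_0]$, define the misfit
$$D(z)=\max_j|y_j-g(z+w_j)|+(a_1-z-w_{j_*})_+.$$
With minima over this range of $z$, define
$$\omega(w,y)=\Big(1-\frac{\min_zD(z)}{\epsilon\zeta}\Big)_+,\qquad\psi(w,y)=\min\Big[a_0,\ \min_z\{z+D(z)/\zeta\}\Big].$$
Then $\omega\in[0,1]$ and $\psi\in[a_0-1,a_0]$. Both $\omega$ and $\omega\psi$ are $C_\epsilon$-Lipschitz in the maximum norm, with $C_\epsilon$ independent of $J$. Evaluate these functions at $w=(W_j)$ and $y=(\mu_j)$.

We claim that on $\mathcal F$,
$$D(z)<\zeta\quad\Longrightarrow\quad|z-Z_0|<\epsilon. \tag{A.5}$$
Suppose $D(z)<\zeta$. The points $z+W_j$ start at or below $a_0$, move in steps of at most $\zeta$, and reach above $a_1-\zeta$. So each $v\in[a_0,a_1]$ is within $\zeta$ of some $z+W_j$. With $h=Z_0-z$,
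$$|g(v+h)-g(v)|\le2L\zeta+|\mu_j-g(z+W_j)|<(2L+1)\zeta.$$
The definition of $\zeta$ forces $|h|<\epsilon$, which proves (A.5).

On $\mathcal F\cap\{\omega>0\}$, some $z_1$ has $D(z_1)<\epsilon\zeta$. By (A.5), $|z_1-Z_0|<\epsilon$. Hence $\psi\le Z_0+2\epsilon$ and $a_0\ge Z_0-\epsilon$. Every $z$ either satisfies $|z-Z_0|<\epsilon$ or has $z+D(z)/\zeta\ge a_0$, so $\psi\ge Z_0-\epsilon$. It follows that
$$\|\omega(\psi-Z_0)\|_2\le2\epsilon+CP(\mathcal F^c)^{1/4}\le C\epsilon.$$
For $H=E(\omega XX^T)$, inequality (A.1) then gives $|E(\omega\psi X)-H\beta_0|\le C\epsilon$.

On the event $\mathcal E=\{a_0-1\le Z_0\le a_0,\ Z_{j_*}\ge a_1\}$ we have $D(Z_0)=0$ and $\omega=1$. The angle between $\beta_0$ and $\beta_{j_*}$ is bounded away from $0$ and $\pi$, so (C1) gives $P(\mathcal E)\ge c$. Unit projections of $X$ have density at most $C$. Therefore $H\succeq E(1_{\mathcal E}XX^T)\succeq cI$, with $c$ independent of $\epsilon$.

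Finally, replace $W_j$ by $\hat W_j$. For large $J$, (A.4) shows that $\omega$ and $\omega\psi$ change by at most $\epsilon$ in $L^2$, and the resulting functions of $\mathbf m$ are admissible. By (A.1) and (A.3), one of the vectors (4) is within $C\epsilon$ of $\beta_0$.

*Case (G).* By (C1), the covariance $\Sigma$ has eigenvalues in $[c,C]$. Put $\delta=\beta_{j_*}-\beta_0$. Since $\delta^T\Sigma\delta\ge c$, some $j\in\{0,j_*\}$ has $|\beta_j^T\Sigma\delta|\ge c$. Thus $W_{j_*}=\varrho Z_j+W'$, where $|\varrho|\ge c$ and $W'$ is Gaussian, independent of $Z_j$, with variance at most $C$.

Let $f=\arctan\circ\,g$. Since $f'\not\equiv0$, the entire function $t\mapsto E\{f'(Z_j)e^{itZ_j}\}$ is not identically zero. Its maximum modulus on $[-1,1]$ is positive and continuous in $\operatorname{Var}Z_j\in[c,C]$, and is therefore bounded below by a positive constant. Take a maximizing $t$. Averaging $e^{itW'/\varrho}$ contributes a factor of at least $c$. So for a suitable phase $t'$, the function $\chi(w)=\cos(tw/\varrho+t')$ satisfies
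$$\lambda_1=E\{f'(Z_j)\chi(W_{j_*})\}\ge c.$$
Gaussian integration by parts gives
$$\Sigma^{-1}E\{f(Z_j)\chi(W_{j_*})X\}=\lambda_1\beta_j+\lambda_2\delta,\qquad|\lambda_2|\le C.$$
Apply (A.3) to the functions $1$ and $\arctan(\mu_j)\chi(\hat W_{j_*})$, and use (A.4). One of the vectors (4) is then within $C\epsilon$ of $\lambda_1\beta_j+\lambda_2\delta$. Since $\delta$ is within $C\epsilon$ of $\hat V_1$, the result follows. ∎

### A.4 Pilot Estimates and Refinement

**Lemma 5.** *Let $e_0>0$. Suppose that (A), (B) or (G) holds, or that $\hat V_2=\mathbb R^p$. For large $J$ and $n\ge C_Jq$, with probability at least $1-e^{-q}$, every $j$ has a sign $\varsigma$ such that*
$$|\tilde b_j-\varsigma\beta_j|\le e_0/2,\qquad\sup_{|z|\le L}|\tilde g_j'(z)-\varsigma g'(\varsigma z)|\le e_0.$$

*Proof.* There are at most $C_J(3J)^p$ candidate losses, each with sub-exponential norm at most $C$. By (A.2), all empirical risks are within $1/J$ of their expectations with the stated probability. The excess risk of $(b,f)$ is
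$$\|f(b^TX)-g(Z_j)\|_2^2\le C(\|f-g\|_*+|b-\beta_j|)^2.$$
By Lemma 4, or directly if $\hat V_2=\mathbb R^p$, the excess risk of $(\tilde b_j,\tilde g_j)$ tends to zero uniformly as $J\to\infty$.

Take orthonormal coordinates in a plane containing $\beta_j$ and $b$, with $\beta_j=(1,0)^T$. By (C1), the excess risk is at least
$$c\int_{\mathbb R^2}\{f(b^Tx)-g(x_1)\}^2e^{-\kappa|x|^2}dx.$$
Consider any sequence $(b,f)$ along which this integral tends to zero. By Arzelà–Ascoli, along a subsequence $b$ converges and $f,f'$ converge locally uniformly. The limit satisfies $f(b^Tx)\equiv g(x_1)$. Since $g$ is not constant, $b=(\varsigma,0)^T$ and $f=g(\varsigma\,\cdot)$. Thus a sufficiently small excess risk implies the stated bounds. ∎

Fix $m$. Replacing $(g,\beta)$ by its reflection if necessary, write $\beta$ for $\beta(s_m)$ and $\tilde g$ for $\tilde g_j$. For large $J$, the starting vector is within $e_0$ of $\beta$, and $|\tilde g'-g'|\le e_0$ on $[-L,L]$.

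**Lemma 6.** *There is $e_0\in(0,1/4]$, depending only on $(g,\kappa,L)$, with the following property. Let $b$ be a unit vector with $e=|b-\beta|\le e_0$, let $x\ge p$, and take a fresh batch of size $N\ge Cx$. With probability at least $1-e^{-x}$,*
$$|b^+-\beta|\le e/2+C\sqrt{x/N}.$$

*Proof.* Write $\beta=\nu b+\theta$, where $\nu=1-e^2/2$, $\theta\perp b$ and $|\theta|\le e$.

*Design.* For a unit vector $u\perp b$ and almost every $|z|\le L$, (C1) bounds the conditional density of $u^TX$ given $b^TX=z$ by $Ce^{-t^2/\kappa}$. Its conditional sub-Gaussian norm is therefore at most $C$, and its conditional variance is at least $c$. These two bounds hold simultaneously for a countable dense set of $u$, and hence for all $u$.

Given all the $z_i$, the pairing is fixed and the subjects are independent. The Gram matrix $\sum(R_i-R_{i'})(R_i-R_{i'})^T$ thus has conditional mean at least $c\sum_{\text{paired }i}\tilde g'(z_i)^2$ times the identity on $b^\perp$. For small $e_0$, (C1) and (C3) give $E[\tilde g'(z_i)^21\{|z_i|\le L\}]\ge c$. At most one eligible subject is unpaired. Two applications of (A.2), the second conditional on the $z_i$, show that the Gram matrix is at least $cN$ times the identity on $b^\perp$.

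*Remainder.* For each pair,
$$Y_i-Y_{i'}=(R_i-R_{i'})^T\theta+\{g(\nu z_i)-g(\nu z_{i'})\}+(r_i-r_{i'})+(\xi_i-\xi_{i'}),$$
where $r_i=g(\nu z_i+\theta^TX_i)-g(\nu z_i)-\tilde g'(z_i)\theta^TX_i$. The gaps $|z_i-z_{i'}|$ sum to at most $2L$, so the terms in braces have sum of squares at most $C$.

Put $U_i=\theta^TX_i/e$, with $U_i=0$ if $e=0$. For $|z_i|\le L$, the mean value theorem gives
$$r_i^2\le Ce^2\,U_i^2\min\{1,\ e_0^2(1+U_i^2)\}.$$
The factor multiplying $Ce^2$ has sub-exponential norm at most $C$ and mean at most $Ce_0^2$. By (A.2), the paired subjects satisfy $\sum r_i^2\le Ce^2(Ne_0^2+\sqrt{Nx})$.

*Noise.* Given the covariates, the differences $\xi_i-\xi_{i'}$ are independent, centered and sub-Gaussian. The regressor space has dimension less than $p$. A union bound over a net of its unit sphere shows that the projected noise has length at most $C\sqrt x$ with probability at least $1-e^{-2x}$.

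The four events used above fail with total probability at most $4e^{-2x}\le e^{-x}$. On their intersection,
$$|\hat\theta-\theta|\le Ce\{e_0+(x/N)^{1/4}\}+C\sqrt{x/N}.$$
Since $|b+\hat\theta|\ge1$, normalization is projection onto the unit ball, so $|b^+-\beta|\le e^2/2+|\hat\theta-\theta|$. Take $e_0$ and $x/N$ sufficiently small. ∎

### A.5 Completion of the Proof

*Parts (i) and (ii).* Apply Lemma 6 to batch $k$ with $x_k=q+K-k$. Since $N_k\ge c\sqrt{nq}$, all ratios $x_k/N_k$ are small when $n/q$ is large. By induction every iterate stays within $e_0$ of the target, except with probability $\sum_ke^{-x_k}\le2e^{-q}$. The final error is at most
$$2^{-K}+C\sum_{l\ge0}2^{-l}\{2^l(q+l)/n\}^{1/2}\le C\sqrt{q/n}.$$
The total failure probability is at most $(3+2M)e^{-q}\le\alpha$.

Adjacent coefficients differ by at most $L/J\le1/4$, and each estimate is within $1/4$ of its coefficient up to sign. Successive alignment therefore produces one common sign.

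Steps I–III cost at most $C_Jnp^2$ operations in (i). Since $Kp\le n$, Step IV costs at most $C_Jn(p^2+\log n)$ per grid point.

*Part (iii).* Take $e^{cp}$ unit vectors $u\perp\beta(0)$ at mutual distance at least $1/2$. Let $O_u$ rotate $\beta(0)$ towards $u$ by a small angle $\epsilon$ and fix the orthogonal complement of their span. Then $\|O_u-I\|\le\epsilon$, and the vectors $O_u\beta(0)$ are $c\epsilon$-separated, also up to sign.

Put $h(s)=g(X^TO_u\beta(s))-g(X^T\beta(s))$. By the Cameron–Martin formula and data processing, the Kullback–Leibler divergence of the rotated from the unrotated model is at most
$$\frac n2E\Big\{h(0)^2+\int_0^1\dot h(s)^2ds\Big\}\le Cn\epsilon^2,$$
where $C$ depends only on $L$. Fano's inequality with $\epsilon=c\sqrt{p/n}$ finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Constants may now depend on everything except $p$. Let $G_r\sim N(0,I_r)$. The first lemma is the standard hidden-subspace argument (Feldman et al., 2017; Diakonikolas et al., 2017), stated for several labels.

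**Lemma 7.** *Let $Z\in\mathbb R^r$, and let $\Upsilon_1,\dots,\Upsilon_M$ be random labels. Suppose that, for each $m$, the law of $(Z,\Upsilon_m)$ has a square-integrable density $\ell_m$ with respect to $N(0,\sigma^2I_r)\otimes\operatorname{law}(\Upsilon_m)$, and that*
$$E\{f(Z)\mid\Upsilon_m\}=Ef(\sigma G_r)\quad\text{for all polynomials }f\text{ of degree less than }k. \tag{B.1}$$
*Let $X=QZ+\sigma(I-QQ^T)G_p$, with $G_p$ independent of everything else. Fix $0<\vartheta<k/2$ and $c_0>0$. For some $\rho>0$ and all large $p$, consider any algorithm that makes at most $\exp(p^\rho)$ queries $\phi(X,\Upsilon_m)$ at $n=p^\vartheta$ and returns $\hat b$ with $|\hat b|\le1$. For some $Q$ and valid answers, $|Q^T\hat b|\le c_0$ with probability at least $1/2$.*

*Proof.* Choose $\rho\in(0,1/2)$ with $k(1/2-\rho)>\vartheta$. Concentration on the sphere and a union bound give a family of $N\ge\exp(cp^{2\rho})$ matrices $Q$ with pairwise $\|Q^TQ'\|\le p^{\rho-1/2}$.

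Fix $m$. Let $E_0$ denote expectation when $X\sim N(0,\sigma^2I_p)$ is independent of $\Upsilon_m$. Put $D_Q=\ell_m(Q^TX,\Upsilon_m)-1$. By (B.1), the Hermite expansion of $\ell_m-1$ in its first argument has only degrees $j\ge k$. Denote its normalized coefficient tensors by $A_j(\Upsilon_m)$. Then
$$|E_0(D_QD_{Q'})|=\Big|\sum_{j\ge k}E\langle Q^{\otimes j}A_j,Q'^{\otimes j}A_j\rangle\Big|\le C\|Q^TQ'\|^k.$$
If $N_\phi$ members of the family satisfy $|E_Q\phi-E_0\phi|>n^{-1/2}$, then Cauchy–Schwarz, with suitable signs, gives
$$N_\phi^2/n\le E_0\Big(\sum\pm D_Q\Big)^2\le CN_\phi+CN_\phi^2p^{-k(1/2-\rho)}.$$
Hence $N_\phi\le Cn$ for large $p$.

Answer $E_0\phi$ whenever this is valid, and $E_Q\phi$ otherwise. For a fixed random seed, all but $Cn\exp(p^\rho)=o(N)$ members produce the same transcript and the same $\hat b$. Suppose $N'$ members have $|Q^T\hat b|>c_0$. Summing one suitable unit vector from each of their ranges gives $N'^2c_0^2\le N'+N'^2p^{\rho-1/2}$, so $N'\le2/c_0^2$. Average over the seed and the family. ∎

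The next construction adapts the moment property of sums of uniform variables that underlies dithered quantization (Gray and Stockham, 1993).

**Lemma 8.** *Given $k$ and a bounded random vector $S_1\in\mathbb R^r$, there are $\sigma>0$ and $Z=\sigma G'+S$ with the following properties. The vector $S$ is bounded. The vector $G'$ is independent of $S$ and has density between $1/2$ and $3/2$ times that of $G_r$. Moreover,*
$$E\{F(Z)f(Z)\}=\bar F\,Ef(\sigma G_r)$$
*for every polynomial $f$ of degree less than $k$ and every bounded measurable $F$ such that $EF(z+S_1)=\bar F$ for all $z$.*

*Proof.* Let $S=S_1+\dots+S_k$ be a sum of independent copies. Given $G'$, each monomial of $f(Z)$ in the coordinates of the $S_l$ omits some $S_l$. Integrating out that vector replaces $F(Z)$ by $\bar F$. So $E\{F(Z)f(Z)\}=\bar FEf(Z)$, and it remains to match moments.

On polynomials of degree less than $k$, the operator $A_\sigma f=Ef(\cdot+S/\sigma)$ fixes constants and tends to the identity as $\sigma\to\infty$. By the Riesz representation on this finite-dimensional space, for large $\sigma$ there is a polynomial $h_\sigma$, tending to zero, with
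$$E\{(A_\sigma^{-1}f-f)(G_r)\}=E\big[f(G_r)h_\sigma(G_r)1\{|G_r|\le1\}\big].$$
Choose $\sigma$ so that $|h_\sigma|\le1/2$ on the unit ball. Give $G'$ the standard normal density multiplied by $1+h_\sigma(z)1\{|z|\le1\}$. Taking $f=1$ shows that this is a probability density. Then $E(A_\sigma f)(G')=Ef(G_r)$, which is the required moment identity. ∎

For this $Z$, the vector $X$ of Lemma 7 equals $\sigma\tilde G+QS$. Here $\tilde G$ is independent of $S$ and has density between $1/2$ and $3/2$ times that of $G_p$. So (C1) holds with $\kappa$ depending only on $k$ and the law of $S_1$.

The density of $Z$ relative to $N(0,\sigma^2I_r)$ is at most $Ce^{C|z|}$. Since $g$ is bounded and the errors are nondegenerate Gaussian, the ratio of any two conditional response densities is at most $Ce^{C|y|}$. These bounds give the square integrability required by Lemma 7 in all three parts below.

*Part (i).* Let $\tau$ be a period of $g$, and let $S_1$ be uniform on the sphere of radius $\tau/2$ in $\mathbb R^3$. By Archimedes' theorem, $\gamma(s_m)^TS_1$ is uniform on $[-\tau/2,\tau/2]$ for every $m$. Hence, for bounded $\phi$, Lemma 8 applies to
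$$F(z)=E\phi\{g(\gamma(s_m)^Tz)+\xi(s_m)\}.$$
This proves (B.1) with $\Upsilon_m=Y(s_m)$. Lemma 7 with $c_0=1/2$ and $\hat b=\hat\beta(s_1)$ gives loss at least $1/2$. The constant $\kappa$ depends only on $k$ and $\tau$.

*Part (ii).* Take $Z=G_r$, $\sigma=1$ and $\Upsilon_m=Y(s_m)$. Integrating out the coordinates orthogonal to $\gamma(s_m)$ and the independent error reduces (B.1) to the definition of the generative exponent. Conclude as in (i).

*Part (iii).* Rotate $\mathbb R^r$ so that $\gamma(s)=(a,\gamma_2(s))$ with $a\ne0$. Consider $\beta(s)=(au,\gamma_2(s))$, where $u\in\mathbb R^{p-r+1}$ is an unknown unit vector.

Take a scalar $Z$ from Lemma 8 with $S_1$ uniform on $[0,\tau/|a|]$. Let $X=(X',X'')$, where $X'$ is built as in Lemma 7 with $Q=u$, and $X''\sim N(0,\sigma^2I_{r-1})$ is independent. Then (C1) holds with $\kappa$ depending only on $k$ and $\tau/|a|$, and
$$Y(s_m)=g\{aZ+\gamma_2(s_m)^TX''\}+\xi(s_m).$$
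Use the single label $\Upsilon=(X'',Y(s_1),\dots,Y(s_M))$. Its conditional law given $Z=z$ has period $\tau/|a|$ in $z$, so Lemma 8 yields (B.1).

Every query is a function of $(X',\Upsilon)$. Apply Lemma 7 in dimension $p-r+1$, with slightly larger $\vartheta$ and smaller $\rho$, to the first block $\hat b$ of $\hat\beta(s_1)$. With $c_0=|a|/2$ we obtain $|u^T\hat b|\le|a|/2$, so the loss is at least $|a|/2$. ∎
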